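\documentclass[12pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LNS}{\mathsf{LNS}}

\begin{document}

\title{Weak Success in Dynamic Gossip:\\ A Short Proof for Learn New Secrets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In dynamic gossip, each agent starts with one secret and some telephone numbers, and the two agents in a call pool all the secrets and numbers they have. The protocol Learn New Secrets permits a call when the caller knows the number but not the secret of the agent called. Van Ditmarsch, van Eijck, Pardo, Ramezanian and Schwarzentruber proved that, on a weakly connected initial graph, some execution of this protocol brings all secrets to all agents if and only if the graph is neither a bush nor a double bush. We give a short, self-contained proof of their theorem. For the hard direction we split the graph into a connected part and a rooted part. One schedule works for every split that meets one of three conditions, and a weakly connected graph on at least two nodes without such a split is a bush or a double bush. The proof also shows that if success is possible for $n\geq 2$ agents, then $3n-4$ calls suffice.
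\end{abstract}

\section{Introduction}

\paragraph*{Gossip}
Each of $n$ agents has a secret, and two agents in a telephone call tell each other all the secrets they know. The aim is to make everyone an \emph{expert}, that is, an agent who knows all secrets. If anyone can call anyone and $n\geq 4$, the least number of calls that achieves this is $2n-4$ \cite{baker,tijdeman}. Many variants are surveyed in \cite{survey}. A folklore method is to gather all secrets at one agent and then to spread them from there; see \cite{morawietz} for its role in one-way gossip on a fixed directed graph.

\paragraph*{Dynamic gossip}
In the model of van Ditmarsch, van Eijck, Pardo, Ramezanian and Schwarzentruber \cite{epistemic,dynamic}, a directed graph records who has whose number, and numbers are passed on together with secrets. The protocol $\LNS$ (Learn New Secrets), studied for complete graphs in \cite{attamah}, forbids calling an agent whose secret one already knows. This obstructs the folklore method: an agent who helped to gather the secrets may have nobody left to call when it is time to spread them.

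\paragraph*{Weak success}
Write $xy$ for a call from $x$ to $y$. On the graph $a\to b\to c$, the sequence $ab;bc;ac$ makes everyone an expert, while $bc;ab$ gets stuck. On $a\to b\leftarrow c$, every execution gets stuck. One says that $\LNS$ is \emph{weakly successful} on the first graph but not on the second. The main theorem of \cite{dynamic} is that there are just two kinds of weakly connected initial graph on which $\LNS$ is not weakly successful: \emph{bushes} and \emph{double bushes} (Figure~\ref{fig.bushes}).

The difficult direction is to find a successful sequence on all other weakly connected graphs. The proof in \cite{dynamic}, the only one we know of, first establishes four lemmas about adding an edge or a node to a bush or a double bush. It continues by induction on the number of nodes and edges. One case of that induction needs a second induction, on the number of nodes with several successors, which starts from three separately designed schedules.

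\begin{figure}[ht]
\centering
\begin{tikzpicture}
\node (a) at (0,0) {$a$};
\node (b) at (1,1) {$b$};
\node (c) at (2,0) {$c$};
\path[dashed,->] (a) edge (b) (c) edge (b);
\end{tikzpicture}
\hspace{2cm}
\begin{tikzpicture}
\node (a) at (0,0) {$a$};
\node (b) at (1,1) {$b$};
\node (c) at (2,0) {$c$};
\node (d) at (3,1) {$d$};
\node (e) at (4,0) {$e$};
\path[dashed,->] (a) edge (b) (c) edge (b) (c) edge (d) (e) edge (d);
\end{tikzpicture}
\caption{The smallest bush and the smallest double bush}
\label{fig.bushes}
\end{figure}

\paragraph*{Results}
We give a direct proof of the same theorem. Its starting point is a weaker goal that has no exceptions. In \emph{every} weakly connected initial graph there is an $\LNS$-sequence after which somebody knows all secrets and everybody knows one prescribed secret. We call it a \emph{sweep}. To reach success, we set aside a group of agents who all have a path to some agent $q$, sweep the rest so that they learn the number of $q$, and let everyone call $q$. Those who call too early to become experts need one more number to call. Two simple conditions each provide such a number, and under a third nobody has to call early. The graphs on at least two nodes in which none of the conditions can be met are then read off: they are the bushes and double bushes. As a by-product, the schedule has at most $3n-4$ calls.

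No result of \cite{dynamic} is assumed, but several ideas come from there. Our proof of the easy direction is a condensed form of theirs. Our treatment of rooted sets is a variant of their bottom-up call sequences. Cutting off the subtree at the head of an extra edge occurs in their lemma on a bush with an added edge, and several of their schedules end, as ours does, with two groups calling two different experts. What is new is the sweep of an arbitrary weakly connected graph and its use with splits. These replace the four lemmas and both inductions described above.

\paragraph*{Outline}
Section~\ref{sec.def} contains the definitions and some elementary facts. Section~\ref{sec.char} proves the characterization, and Section~\ref{sec.concl} concludes.

\section{Gossip graphs and the protocol LNS}\label{sec.def}

\subsection{Gossip graphs}

We use the notation of \cite{dynamic}. In particular, $X+x$ is $X\cup\{x\}$ and $X-x$ is $X\setminus\{x\}$, and $N_x=\{y\mid (x,y)\in N\}$ for a relation $N$.

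\begin{definition}[Initial gossip graph]
An \emph{initial gossip graph} $G=(A,N,S)$ consists of a finite non-empty set $A$ of agents (or nodes), a reflexive relation $N$ on $A$, and the identity relation $S$ on $A$. Agent $x$ knows the numbers of the agents in $N_x$ and the secrets of the agents in $S_x$. There is an \emph{edge} $x\to y$ if $y\in N_x-x$.
\end{definition}

Throughout, $G=(A,N,S)$ is an initial gossip graph. \emph{Graph terminology always refers to its initial edges}, also after calls have been made. We write $G|X$ for the subgraph induced by $X\subseteq A$. An edge \emph{enters} $X$ if it goes from outside $X$ into $X$, and \emph{leaves} $X$ in the opposite case. A set $X$ is \emph{connected} if it is non-empty and $G|X$ is weakly connected, that is, connected when directions are ignored. It is \emph{rooted at} $r\in X$ if every node of $X$ has a directed path to $r$ in $G|X$. Rooted sets are connected.

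A \emph{tree} is a graph that is rooted at a node without outgoing edges, its \emph{root}, and in which every other node has exactly one outgoing edge, to its \emph{parent}. The \emph{subtree} of a node consists of that node and all nodes with a directed path to it. A set $X$ rooted at $r$ has a \emph{shortest-path tree}: as the parent of each $w\in X-r$, choose the next node on a shortest directed path from $w$ to $r$ in $G|X$.

\begin{definition}[Bush, double bush]
A \emph{bush} is a tree whose root has at least two incoming edges. A \emph{double bush} is the union of two bushes that share exactly one node $c$, where in each of them $c$ has no incoming edge and has the root as its parent.
\end{definition}

\subsection{Calls and success}

\begin{definition}[Call, $\LNS$-sequence, success]
The \emph{call} $xy$ replaces both $N_x$ and $N_y$ by $N_x\cup N_y$, and both $S_x$ and $S_y$ by $S_x\cup S_y$. We write $N^\sigma$ and $S^\sigma$ for the relations after a sequence $\sigma$ of calls. The call $xy$ is \emph{permitted} after $\sigma$ if $y\in N^\sigma_x\setminus S^\sigma_x$. An \emph{$\LNS$-sequence} is a sequence in which each call is permitted after the preceding ones. It is \emph{successful} if afterwards every agent $x$ is an \emph{expert}, meaning $S^\sigma_x=A$. If $G$ has a successful $\LNS$-sequence, then $\LNS$ is \emph{weakly successful} on $G$.
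\end{definition}

\subsection{Elementary facts}

\begin{lemma}\label{lem.basic}
Let $\sigma$ be an $\LNS$-sequence and $x\in A$. Then $S^\sigma_x$ is connected and $N^\sigma_x=\bigcup_{u\in S^\sigma_x}N_u$. In particular, $xy$ is permitted after $\sigma$ iff some edge leaving $S^\sigma_x$ ends in $y$.
\end{lemma}
\begin{proof}
Both claims hold initially. A call takes unions on both sides of the equation, and so preserves it. A permitted call $xy$ therefore unites two connected sets that are joined by an edge ending in $y$.
\end{proof}

A sequence is \emph{within} $X$ if all its calls are between members of $X$. Two $\LNS$-sequences within disjoint sets do not affect each other, so their concatenation is an $\LNS$-sequence. An agent is \emph{fresh} as long as she has not taken part in a call. She then knows only her own secret, and nobody else knows it.

Suppose that every member of a set $X$ knows the number but not the secret of $y$. Then they may all call $y$, one after another and in any order, since a caller's knowledge does not change until her turn. Each of them learns all that $y$ and the earlier callers knew. We say that $X$ \emph{queues at} $y$, and write $Xy$ for such a sequence.

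\section{Graph characterization of weak success}\label{sec.char}

Subsection~\ref{sub.no} deals with bushes and double bushes, and Subsection~\ref{sub.yes} with all other weakly connected graphs.

\subsection{Where LNS must fail}\label{sub.no}

As in \cite{dynamic}, we follow the first agent to call a root, and settle the remaining case by reversing an edge.

\begin{proposition}\label{prop.no}
If $G$ is a bush or a double bush, then it has no successful $\LNS$-sequence.
\end{proposition}
\begin{proof}
Suppose that $\sigma$ is successful, and let $xr$ be its first call that involves a root. A fresh root cannot call, so $r$ is a root and $x$ is not. Just before this call, the secrets known to $x$ form a connected set without roots. They therefore lie in one weakly connected component $C$ of the graph obtained by deleting the root or roots. There are two possibilities.

(Case 1: $G|C$ is a tree, and the only edge between $C$ and $A\setminus C$ goes from the root of this tree to $r$.) After $xr$, the secrets known to $x$ lie in $C+r$. We show that this remains so. A connected subset of $C+r$ that contains $r$ contains the parent of each of its other members, so no edge leaves it. Thus $x$ cannot call. If an agent calls $x$, then that agent's secrets form a connected set that avoids $x$ and contains a node $w$ with $w\to x$. Such a set lies in the subtree of $w$, and hence in $C$. Since $r$ has a second incoming edge, $C+r\neq A$, and $x$ never becomes an expert. This proves the proposition for bushes.

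(Case 2: $G$ is a double bush with shared node $c$, and $C=\{c\}$.) Now $x=c$, and both $c$ and $r$ are fresh until the call $cr$. Reversing the edge $c\to r$ turns $G$ into a bush $G'$. Replace $cr$ in $\sigma$ by $rc$, which is permitted in $G'$ and has the same effect on secrets. In every other call, the caller knows both or neither of the secrets of $c$ and $r$. By Lemma~\ref{lem.basic}, the direction of the edge between them has no bearing on whether that call is permitted. So the bush $G'$ has a successful sequence, contrary to Case~1.
\end{proof}

\subsection{Where LNS can succeed}\label{sub.yes}

We first construct sweeps. We then show that a good split gives a successful sequence, and finally determine the graphs that have no good split.

\begin{definition}[Split]
A \emph{split} of $X\subseteq A$ is a triple $(M,P,p)$ such that $X$ is the disjoint union of $M$ and $P$, the set $M$ is connected, $P$ is rooted at $p$, and there is an edge from $M$ to $p$.
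\end{definition}

\begin{lemma}\label{lem.split}
Let $X$ be connected and $v\in X$. If $X$ is not rooted at $v$, then it has a split $(M,P,p)$ with $v\in M$.
\end{lemma}
\begin{proof}
We work in $G|X$. Let $R(u)$ consist of $u$ and all nodes with a directed path to $u$. This set is connected, and no edge enters it. As $R(v)\neq X$, we can choose $M$ maximal among the connected proper subsets of $X$ that contain $v$ and that no edge enters. Since $X$ is connected, some edge leaves $M$, say to $p$. Then $M\cup R(p)$ is connected and no edge enters it, so it equals $X$. Thus every node of $P=X\setminus M$ has a directed path to $p$, and this path cannot enter $M$.
\end{proof}

\begin{definition}[Preparation, sweep]
Let $P$ be rooted at $p$. A \emph{preparation} of $P$ is an $\LNS$-sequence within $P-p$ after which everyone in $P$ knows the number of $p$.

Let $v\in X$. A \emph{sweep of $X$ from $v$} is an $\LNS$-sequence within $X$ after which everyone in $X$ knows the secret of $v$, and some agent in $X$, called a \emph{collector}, knows all secrets of $X$.
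\end{definition}

\begin{lemma}\label{lem.sweep}\leavevmode
\begin{enumerate}
\item Every set $P$ rooted at a node $p$ has a preparation.
\item Let $(M,P,p)$ be a split of $X$, let $\mu$ be a sweep of $M$ from $v$ with collector $e$, and let $\pi$ be a preparation of $P$. Then the following is a sweep of $X$ from $v$:
\begin{equation}\label{eq.sweep}
\mu;\ \pi;\ ep;\ (P-p)p .
\end{equation}
\item Every connected set $X$ has a sweep from each $v\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}\leavevmode
\begin{enumerate}
\item Take a shortest-path tree of $P$. In order of increasing distance to $p$, let each agent at distance at least two call her parent. At her turn the caller is fresh, so the call is permitted, and her parent already knows the number of $p$.
\item After $\mu;\pi$, agent $p$ is fresh. Her number is known to everyone in $P$, and by Lemma~\ref{lem.basic} also to $e$. So the remaining calls form a queue at $p$. The first gives $p$ all secrets of $M$, including that of $v$. The others pass this secret on to $P-p$ and make $p$ a collector.
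\item If $X$ is rooted at $v$, prepare $X$ and let $X-v$ queue at $v$. Otherwise, use Lemma~\ref{lem.split}, the previous items, and induction on $|X|$.\qedhere
\end{enumerate}
\end{proof}

\begin{definition}[Good split]
A split $(H,Q,q)$ of $A$ is \emph{good} if at least one of the following holds:
\begin{itemize}
\item[(a)] $Q=\{q\}$;
\item[(b)] there is an edge from $Q$ to $H$;
\item[(c)] $H$ has a split $(M,P,p)$ with $|M|\geq 2$ and with an edge from $M$ to $q$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop.schedule}
If $A$ has a good split, then $G$ has a successful $\LNS$-sequence.
\end{proposition}
\begin{proof}
Let $(H,Q,q)$ be a good split. Choose $v\in H$ with $v\to q$ and sweep $H$ from $v$. In case (c), choose $v$ in $M$ and use the sweep \eqref{eq.sweep}. Let $h$ be a collector of $H$. Next prepare $Q$. Now $q$ is fresh, and everyone knows her number: the agents in $H$ do because they know the secret of $v$. In case (a) we finish by letting $H$ queue at $q$, with $h$ first.

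In the other two cases, there is at this point an agent $x$ who knows the number but not the secret of some $z\in H$.
\begin{itemize}
\item In case (b), take an edge $x\to z$ from $Q$ to $H$. So far $x$ knows only secrets of $Q$.
\item In case (c), the collector $e$ of $M$ took part in a call of $\mu$, because $|M|\geq2$. Let $x$ be her partner in the last such call. Then $x$ also knows all secrets of $M$. She knows no others, having been in no call after $\mu$. So we can take $z=p$.
\end{itemize}
Let $L=(Q+x)-q$. Nobody in $L+q$ knows the secret of $z$, so neither $h$ nor $z$ is in $L+q$. Let $A-q$ queue at $q$ in this order:
\begin{center}
first $L$ (beginning with $x$, if $x\neq q$), \quad then $h$, \quad then all others.
\end{center}
The calls from $L$ give $q$ all secrets of $Q$, and leave everyone in $L$ with the number but not the secret of $z$. The call $hq$ makes $h$ and $q$ experts, and all later callers become experts too. So everyone outside $L$ is now an expert, in particular $z$. Finally, let $L$ queue at $z$.
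\end{proof}

Figure~\ref{fig.example} illustrates case (c) on a graph that belongs to a base case of the second induction in \cite{dynamic}. The rest of the proof is about graphs only.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\node (v) at (0,0) {$v$};
\node (e) at (-2,1.2) {$e$};
\node (p) at (0,1.2) {$p$};
\node (q) at (2,1.2) {$q$};
\node (x) at (-2,2.4) {$x$};
\node (a) at (0,2.4) {$a$};
\node (b) at (2,2.4) {$b$};
\path[dashed,->] (v) edge (e) (v) edge (p) (v) edge (q)
 (x) edge (e) (a) edge (p) (b) edge (q);
\end{tikzpicture}
\[
\underbrace{ve;\,xe;\,ep;\,ap}_{\text{sweep of }H}\,;\quad
\underbrace{xq;\,bq;\,pq;\,vq;\,eq;\,aq}_{\text{queue at }q}\,;\quad
\underbrace{xp;\,bp}_{\text{queue at }z}
\]
\caption{The schedule for $M=\{v,e,x\}$, $P=\{p,a\}$ and $Q=\{q,b\}$. Here $h=z=p$ and $L=\{x,b\}$.}
\label{fig.example}
\end{figure}

\begin{lemma}\label{lem.tree}
Suppose that $A$ has no good split. Let $R$ be rooted at $r$, and let $(A\setminus R)+r$ be connected. Then $G|R$ is a tree with root $r$, and every edge entering $R$ ends in $r$.
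\end{lemma}
\begin{proof}
Let $T$ be a shortest-path tree of $R$. It contains all edges from $R$ to $r$. So it suffices to show that it also contains every edge $x\to y$ of $G$ with $y\in R-r$. Suppose that such an edge is not in $T$, and let $Y$ be the subtree of $y$ in $T$. Then $x\notin Y$, for otherwise the edge would shorten the path from $x$ to $r$ in $T$. The set $A\setminus Y$ is connected, as it is the union of the connected sets $R\setminus Y$ and $(A\setminus R)+r$, which share $r$. Hence $(A\setminus Y,Y,y)$ is a split. The edge from $y$ to its parent makes it good by (b), a contradiction.
\end{proof}

\begin{proposition}\label{prop.structure}
Let $G$ be weakly connected and $|A|\geq2$. If $A$ has no good split, then $G$ is a bush or a double bush.
\end{proposition}
\begin{proof}
(Case 1: $A$ is rooted at some node $r$.) By Lemma~\ref{lem.tree}, $G$ is a tree with root $r$. If $r$ had only one incoming edge, then $(A-r,\{r\},r)$ would be a split satisfying (a). So $G$ is a bush.

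(Case 2: $A$ is not rooted at any node.) By Lemma~\ref{lem.split}, $A$ has a split $(H,Q,q)$. Choose $c\in H$ with $c\to q$. The set $H$ is not rooted at $c$, or else $A$ would be rooted at $q$. So, by the same lemma, $H$ has a split $(M,P,p)$ with $c\in M$. As (c) fails, $M=\{c\}$. Hence $c\to p$, and both
\[ (P+c,\,Q,\,q) \qquad\text{and}\qquad (Q+c,\,P,\,p) \]
are splits of $A$. As (b) fails for both, no edge leaves $P$ or $Q$. By Lemma~\ref{lem.tree}, $G|P$ and $G|Q$ are trees with roots $p$ and $q$, and the only other edges of $G$ are $c\to p$ and $c\to q$. As (a) fails for both splits, each of $p$ and $q$ also has an incoming edge in its own tree. So $G$ is a double bush.
\end{proof}

The characterization of \cite{dynamic} follows.

\begin{theorem}\label{thm.main}
Let $G$ be a weakly connected initial gossip graph. Then $\LNS$ is weakly successful on $G$ if and only if $G$ is neither a bush nor a double bush.
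\end{theorem}
\begin{proof}
One direction is Proposition~\ref{prop.no}. For the other, a single agent is already an expert. With at least two agents, Proposition~\ref{prop.structure} gives a good split, and Proposition~\ref{prop.schedule} gives a successful sequence.
\end{proof}

\begin{corollary}\label{cor.length}
If $\LNS$ is weakly successful on an initial gossip graph with $n\geq2$ agents, then that graph has a successful $\LNS$-sequence of at most $3n-4$ calls.
\end{corollary}
\begin{proof}
The graph is weakly connected by Lemma~\ref{lem.basic}, so it has a good split $(H,Q,q)$ by Propositions~\ref{prop.no} and~\ref{prop.structure}. In Lemma~\ref{lem.sweep}, the preparation of $P$ has at most $|P|-1$ calls, and by induction the sweep of $X$ has at most $2|X|-2$. Since $|L|\leq|Q|$, the schedule of Proposition~\ref{prop.schedule} has at most $(2|H|-2)+(|Q|-1)+(n-1)+|Q|=3n-4$ calls.
\end{proof}

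\section{Conclusions and further research}\label{sec.concl}

\paragraph*{Conclusions}
For a weakly connected initial gossip graph with at least two agents, three properties are equivalent: $\LNS$ is weakly successful, there is a good split, and the graph is neither a bush nor a double bush. Whenever success is possible on such a graph, it can be reached by a sweep, a preparation, and at most two queues.

\paragraph*{Further research}
For $n\geq4$, the length of a shortest successful $\LNS$-sequence, when there is one, lies between the classical bound $2n-4$ and the bound $3n-4$ of Corollary~\ref{cor.length}. We have not tried to optimize the latter, and we do not know the worst case. Also, our schedule is chosen with the whole graph in view. It is shown in \cite{strengthening} that no epistemic strengthening of $\LNS$ in the sense of that paper succeeds on all graphs where success is possible. One may ask on which graphs the agents can carry out a sweep without a scheduler.

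\end{document}
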